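\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Hc}{\mathsf H}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\newcommand{\tod}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Short Validity Proof for the Multivariate Frequency Domain
Hybrid Bootstrap of Integrated Periodograms}
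\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meyer and Paparoditis showed that their multivariate frequency domain hybrid
bootstrap (MFHB) consistently estimates the limiting law, the covariance matrix
and the relation matrix of a vector of integrated periodograms. We give a short,
self-contained proof in the same setting: an eighth-order stationary process with
a nonsingular spectral density and summability conditions on the cumulants of
orders two, four and eight, a uniformly consistent spectral estimator, subsamples
of length $b\to\infty$ with $b^3/n\to0$, and bounded weight functions. Like the
original proof, we use that the Riemann sums over the Fourier frequencies converge;
without this the theorem is false. The argument reads the subsampling correction
as a Riemann sum of an estimator of the fourth-order cumulant spectrum, and controls
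this estimator by one variance bound for a scalar linear filter. Singular covariance
matrices are allowed. The extension to smooth functions of integrated periodograms
follows under an additional condition on their bootstrap variance, which an example
shows cannot be omitted.
\end{abstract}

\section{Introduction}

The classical frequency domain bootstrap of Franke and H\"ardle (1992) and Dahlhaus
and Janas (1996) draws periodogram ordinates independently. The true ordinates at
different Fourier frequencies have covariances of order $1/n$. In an integrated
periodogram these add up to a fourth-order term of the limiting variance, which
independent resampling misses. For univariate series, Meyer, Paparoditis and Kreiss
(2020) recovered this term from periodograms of subsamples, by a scheme related to
the convolved subsampling of Tewes, Politis and Nordman (2019). The multivariate
version of their method, the MFHB, is due to Meyer and Paparoditis (2021). We cite
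that paper as MP; all numbers and comments refer to its arXiv version of February 2021.

Later work has taken the idea in other directions. Yu, Kaiser and Nordman (2023)
weakened the conditions for univariate series by means of subsampling theory. Bera,
Nordman and Bandyopadhyay (2025) carried that approach over to scalar spatial data,
assuming joint limit laws for statistics of distant blocks. Rademacher, Kreiss and
Paparoditis (2026) constructed a hybrid bootstrap for functional time series. Our aim
is to simplify the proof of the main result of MP, their Theorem~3.10, for the same
procedure and under the same conditions.

The MFHB rescales a statistic generated from Gaussian pseudo Fourier transforms so
that its covariance matrix $G_n^*$ becomes $G_n^*+G_n^+-C_n^+$. MP determine the limit
of each of these three matrices, through their covariance and relation parts. They use
Fej\'er kernel calculations, eighth-order cumulant sums over indecomposable partitions,
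perturbation bounds for matrix inverses and roots, and moments of the complex Wishart
distribution. We replace this by three observations, made along one real projection.
\begin{enumerate}
\item In $G_n^+-C_n^+$ all terms with equal frequencies cancel, so their limits are
never needed. What remains is a Riemann sum of an estimator of the fourth-order
cumulant spectrum. This estimator is consistent in $L^1$, uniformly over pairs of
distinct frequencies. Hence the data-dependent weights in the sum may be replaced by
their limits.
\item By polarization, this consistency reduces to a variance bound for the second and
fourth sample moments of a single real linear filter. The bound follows from one
polynomial identity and the Cauchy--Schwarz inequality.
\item The statistic generated from the Gaussian pseudo Fourier transforms is exactly a
weighted sum of independent centered exponential variables. Its variance and its
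normal limit can be read off together.
\end{enumerate}

The ingredients have predecessors. That the subtracted term represents the variances
of the individual ordinates is the design principle of Meyer et al.\ (2020) and of MP.
Direct estimation of integrals of the fourth-order spectrum goes back to Taniguchi
(1982). Formula \eqref{dft} below is classical; see Brillinger (1981, Section~4.3).
The polynomial identity is a form of the diagram formula for Appell polynomials; see
Giraitis and Surgailis (1986) and Avram and Taqqu (1987). The use of such polynomials
to obtain square summability of mixed cumulants is found in Lukkarinen, Marcozzi and
Nota (2016). We prove what we need of these results, and we use no lemma of MP.

Section~2 fixes the setting. Section~3 describes the procedure, states the results and
gives three examples concerning the assumptions. All proofs are in the Appendix.

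\section{Preliminaries and basic results}

Let $(X(t))_{t\in\Z}$ be a centered $\R^m$-valued process with finite eighth moments.
Assumptions~\ref{a1}--\ref{a6} below are those of MP and carry the same numbers.

\begin{assumption}\label{a1}
For $k\le8$ the cumulants
\[
c_{q_1\dots q_k}(h)=\cum\big(X_{q_1}(t+h_1),\dots,X_{q_{k-1}}(t+h_{k-1}),X_{q_k}(t)\big),
\qquad h\in\Z^{k-1},
\]
do not depend on $t$. For all choices of the indices,
\[
\sum_h\Big(1+\sum_i|h_i|\Big)|c_{q_1\dots q_k}(h)|<\infty\quad(k=2,4),
\qquad \sum_h|c_{q_1\dots q_8}(h)|<\infty .
\]
\end{assumption}

For $k=2,4$ put
$f_{q_1\dots q_k}(\omega)=(2\pi)^{1-k}\sum_h c_{q_1\dots q_k}(h)e^{-ih^\top\omega}$,
$\omega\in\R^{k-1}$. With $e_1,\dots,e_m$ the unit vectors and $\otimes$ the Kronecker
product, define the bounded continuous matrix functions
\[
f(\lambda)=\sum_{r,s}f_{rs}(\lambda)\,e_re_s^\top,\qquad
F(\lambda,\mu)=\sum_{r,s,v,w}f_{rsvw}(\lambda,-\lambda,\mu)\,e_re_s^\top\otimes e_ve_w^\top .
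\]

\begin{assumption}\label{a2}
The eigenvalues of $f(\lambda)$ are bounded away from zero, uniformly in $\lambda$.
\end{assumption}

\begin{assumption}\label{a3}
The functions $\varphi_1,\dots,\varphi_J:[-\pi,\pi]\to\C$ are measurable and bounded.
\end{assumption}

A bar denotes entrywise conjugation, $A^\Hc$ the conjugate transpose and $\|\cdot\|$
the Frobenius norm. For a complex vector $z$ let $\ul z=(\re z^\top,\im z^\top)^\top$.
If $z$ is random, with $\Sigma=Ezz^\Hc$ and $\Gamma=Ezz^\top$, then
$E\ul z\,\ul z^\top$ equals
\[
\mathcal G(\Sigma,\Gamma)=\frac12
\begin{pmatrix}\re(\Sigma+\Gamma)&\im(\Gamma-\Sigma)\\
\im(\Gamma+\Sigma)&\re(\Sigma-\Gamma)\end{pmatrix}.
\]
The map $\mathcal G$ is a real-linear bijection.

Fix index pairs $(r_j,s_j)$, $j=1,\dots,J$. Let $M\in\C^J$ have the components
$\int_{-\pi}^\pi\varphi_jf_{r_js_j}\,d\lambda$, and let $M_n$ be the same vector with
$f$ replaced by the periodogram matrix of $X(1),\dots,X(n)$. The target of the bootstrap
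is the law of a centered complex normal vector $V$ with covariance matrix
$\Sigma=\Sigma_1+\Sigma_2$ and relation matrix $\Gamma=\Gamma_1+\Gamma_2$. Here
\begin{align*}
\Gamma_{1;jk}&=2\pi\int_{-\pi}^{\pi}\varphi_j(\lambda)
\big\{\varphi_k(-\lambda)f_{r_jr_k}(\lambda)f_{s_js_k}(-\lambda)
+\varphi_k(\lambda)f_{r_js_k}(\lambda)f_{s_jr_k}(-\lambda)\big\}\,d\lambda,\\
\Gamma_{2;jk}&=2\pi\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\varphi_j(\lambda)\varphi_k(\mu)
f_{r_js_jr_ks_k}(\lambda,-\lambda,\mu)\,d\lambda\,d\mu,
\end{align*}
and $\Sigma_{i;jk}$ is $\Gamma_{i;jk}$ with $\overline{\varphi_k(-\,\cdot)}$ in place of
$\varphi_k$. Under further weak dependence conditions, $\sqrt n(M_n-M)\tod V$; this
motivates the results but is not used in the proofs. Define the symmetric matrices
$G_i=\mathcal G(\Sigma_i,\Gamma_i)$, so that $\ul V\sim\mathcal N(0,G)$ with $G=G_1+G_2$.

Let $\Lambda_n=\{2\pi l/n:1\le l\le\lfloor n/2\rfloor\}$. By the \emph{Riemann sum of
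order $n$} of a single or double integral we mean the result of replacing Lebesgue
measure by the measure with mass $2\pi/n$ at each point of $\Lambda_n\cup(-\Lambda_n)$.

Spectral density and periodogram matrices are transposed when the frequency changes sign.
We therefore combine the frequencies $\lambda$ and $-\lambda$ by setting, for an
$m\times m$ matrix $H$,
\[
L_\lambda(H)=\big(\varphi_j(\lambda)H_{r_js_j}+\varphi_j(-\lambda)H_{s_jr_j}\big)_{j=1,\dots,J}\in\C^J .
\]
The next lemma is only a change of notation. It lets us treat covariance and relation
matrices at once.

\begin{lemma}\label{lem:proj}
Let Assumptions~\ref{a1} and~\ref{a3} hold and let $a\in\R^{2J}$. There is a bounded
function $A$ on $(0,\pi]$, with Hermitian matrices as values, such that
$a^\top\ul{L_\lambda(H)}=\tr(A(\lambda)H)$ for all Hermitian $H$, and
\begin{align}
a^\top G_1a&=2\pi\int_0^\pi\tr\big\{(A(\lambda)f(\lambda))^2\big\}\,d\lambda,\label{q1}\\
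a^\top G_2a&=2\pi\int_0^\pi\!\int_0^\pi
\tr\big\{(A(\lambda)\otimes A(\mu))F(\lambda,\mu)\big\}\,d\lambda\,d\mu.\label{q2}
\end{align}
These identities remain true if the integrals on both sides are replaced by their
Riemann sums of any given order.
\end{lemma}

\section{The multivariate frequency domain hybrid bootstrap}

\subsection{The procedure for integrated periodograms}

Let $\widehat f$ be an estimator of $f$. Choose $b<n$, put $N=n-b+1$, and write
$\av{Z}=N^{-1}\sum_{t=1}^NZ_t$ for averages over subsamples. For $\lambda\in\Lambda_b$ let
\[
d_t(\lambda)=\frac1{\sqrt{2\pi b}}\sum_{u=1}^bX(t+u-1)e^{-iu\lambda},\qquad
I_t(\lambda)=d_t(\lambda)d_t(\lambda)^\Hc,\qquad
\widetilde f(\lambda)=\av{I(\lambda)} .
\]
A star on $P$, $E$ or $\Cov$ indicates conditioning on the data.

\begin{description}
\item[Step I.] Independently for $\lambda\in\Lambda_n$, draw a circularly symmetric
complex normal vector $d^*(\lambda)$ with covariance matrix $\widehat f(\lambda)$. Put
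\[
V_n^*=\frac{2\pi}{\sqrt n}\sum_{\lambda\in\Lambda_n}
L_\lambda\big(d^*(\lambda)d^*(\lambda)^\Hc-\widehat f(\lambda)\big),
\qquad G_n^*=\Cov^*(\ul V_n^*).
\]
\item[Step II.] With $T(\lambda)=\widehat f(\lambda)^{1/2}\widetilde f(\lambda)^{-1/2}$, let
$Y_t(\lambda)=L_\lambda\big(T(\lambda)I_t(\lambda)T(\lambda)^\Hc-\widehat f(\lambda)\big)$.
Draw $K=\lfloor n/b\rfloor$ independent indices $i_1,\dots,i_K$ uniformly from
$\{1,\dots,N\}$. Put
\[
V_n^+=\frac{2\pi}{\sqrt{Kb}}\sum_{\ell=1}^K\sum_{\lambda\in\Lambda_b}Y_{i_\ell}(\lambda),
\qquad G_n^+=\Cov^*(\ul V_n^+).
\]
\item[Step III.] Put
\[
C_n^+=\frac{4\pi^2}{b}\sum_{\lambda\in\Lambda_b}\av{\ul Y(\lambda)\,\ul Y(\lambda)^\top},
\qquad G_n^\circ=G_n^*+G_n^+-C_n^+,
\]
and define $V_n^\circ\in\C^J$ by
$\ul V_n^\circ=(G_n^\circ)^{1/2}(G_n^*)^{-1/2}\,\ul V_n^*$.
\end{description}

\begin{remark}
(i) This is the algorithm of MP with the terms at $\lambda$ and $-\lambda$ added
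together. As in their proofs, frequency zero is omitted and
$\widehat f(-\lambda)=\widehat f(\lambda)^\top$. Only $C_n^+$ looks different. MP define
it as $\mathcal G(\Sigma_{1,n}^+,\Gamma_{1,n}^+)$. With $\Delta_t=TI_tT^\Hc-\widehat f$,
the $(j,k)$ entry of their $\Sigma_{1,n}^+$ is $4\pi^2/b$ times the sum over
$\lambda\in\Lambda_b\cup(-\Lambda_b)$ of
\[
\varphi_j(\lambda)\big\langle\Delta_{r_js_j}(\lambda)
\big\{\overline{\varphi_k(\lambda)}\Delta_{s_kr_k}(\lambda)
+\overline{\varphi_k(-\lambda)}\Delta_{r_ks_k}(\lambda)\big\}\big\rangle .
\]
The expression in braces is the $k$th component of $\overline{Y_t(|\lambda|)}$. So the
terms at $\pm\lambda$ add up to the $(j,k)$ entry of $\av{Y(\lambda)Y(\lambda)^\Hc}$.
In $\Gamma_{1,n}^+$ the braces are conjugated, which gives
$\av{Y(\lambda)Y(\lambda)^\top}$. Applying $\mathcal G$ yields the formula in Step~III.

(ii) We let the powers $\pm1/2$ of a Hermitian matrix act on its positive eigenvalues and
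send the other eigenvalues to zero. This agrees with MP whenever their expressions are
defined. It also covers a singular $G_n^*$, as occurs for real-valued statistics, and an
indefinite $G_n^\circ$. The map $S\mapsto S^{1/2}$ is continuous on all Hermitian matrices.
\end{remark}

\subsection{Smooth functions of integrated periodograms}

Let $g:\C^J\to\C^L$ be measurable and define $\widetilde g(\ul z)=\ul{g(z)}$.

\begin{assumption}\label{a4}
The function $\widetilde g$ is continuously differentiable near $\ul M$.
\end{assumption}

Put $\widehat M_n=(2\pi/n)\sum_{\lambda\in\Lambda_n}L_\lambda(\widehat f(\lambda))$ and
$M_n^*=\widehat M_n+V_n^*/\sqrt n$. Let $D$ and $D_n$ be the Jacobi matrices of
$\widetilde g$ at $\ul M$ and at $\ul{\widehat M}_n$. The target is now the law of $W$,
where $\ul W\sim\mathcal N(0,DGD^\top)$. The bootstrap statistic $W_n^\circ$ of MP is
defined by
\[
W_n^*=\sqrt n\big(g(M_n^*)-g(\widehat M_n)\big),\qquad
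\widetilde G_n^*=\Cov^*(\ul W_n^*),\qquad
\ul W_n^\circ=(D_nG_n^\circ D_n^\top)^{1/2}(\widetilde G_n^*)^{-1/2}\,\ul W_n^* .
\]

\subsection{Bootstrap validity}

\begin{assumption}\label{a5}
The matrices $\widehat f(\lambda)$ are Hermitian and positive definite, and
$\sup_\lambda\|\widehat f(\lambda)-f(\lambda)\|\toP0$.
\end{assumption}

\begin{assumption}\label{a6}
As $n\to\infty$, $b\to\infty$ and $b^3/N\to0$.
\end{assumption}

In proving their Lemma~3.9, MP pass from Riemann sums to integrals. We record this step
as a condition, because it does not follow from Assumption~\ref{a3} and the theorem fails
without it (Example~\ref{ex:riemann}).
\begin{itemize}
\item[(R)] \emph{The Riemann sums of order $n$ of $G_1$ converge to $G_1$, and the Riemann
sums of order $b$ of $G_2$ converge to $G_2$.}
\end{itemize}
Condition (R) is automatic if the $\varphi_j$ are Riemann integrable, for instance
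continuous or of bounded variation.

From now on $C$ denotes constants that do not depend on $n$, $b$, the frequencies or the
filter weights $w_u$ below. The basic estimate is the following.

\begin{lemma}\label{lem:filter}
Let Assumption~\ref{a1} hold and let $\xi_t=b^{-1/2}\sum_{u=1}^bw_u^\top X(t+u-1)$ with
nonrandom $w_u\in[-1,1]^m$. Then $\Var\av{\xi^k}\le Cb/N$ for $k=2,4$.
\end{lemma}

We apply it to $\widetilde f$ and to the following estimator of $F$:
\[
\widetilde F(\lambda,\mu)=\frac b{2\pi}
\big\langle(I(\lambda)-\widetilde f(\lambda))\otimes(I(\mu)-\widetilde f(\mu))\big\rangle .
\]

\begin{lemma}\label{lem:spectra}
Let Assumption~\ref{a1} hold and let $b\le N$. For all distinct $\lambda,\mu\in\Lambda_b$,
\[
E\|\widetilde f(\lambda)-f(\lambda)\|^2\le C\Big(\frac bN+\frac1{b^2}\Big),\qquad
E\|\widetilde F(\lambda,\mu)-F(\lambda,\mu)\|\le C\Big(\sqrt{\frac{b^3}N}+\frac1b\Big).
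\]
\end{lemma}

\begin{lemma}\label{lem:parts}
Under Assumptions~\ref{a1}, \ref{a2}, \ref{a3}, \ref{a5}, \ref{a6} and {\rm(R)},
\begin{enumerate}
\item[(i)] $G_n^*\toP G_1$, and $\ul V_n^*\tod\mathcal N(0,G_1)$ in probability;
\item[(ii)] $G_n^+-C_n^+\toP G_2$.
\end{enumerate}
\end{lemma}

The main result is Theorem~3.10 of MP.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{a1}, \ref{a2}, \ref{a3}, \ref{a5}, \ref{a6} and {\rm(R)},
\begin{enumerate}
\item[(i)] $\Cov^*(V_n^\circ)\toP\Sigma$ and $E^*\big(V_n^\circ(V_n^\circ)^\top\big)\toP\Gamma$;
\item[(ii)] $V_n^\circ\tod V$ in probability.
\end{enumerate}
\end{theorem}

For smooth functions, MP (Theorem~3.11) infer from the asymptotic normality of $W_n^*$
that standardizing it by $\widetilde G_n^*$ gives a standard normal limit. This requires
control of $\widetilde G_n^*$, which a local assumption on $g$ cannot provide
(Example~\ref{ex:smooth}). Our version of that result therefore has the additional
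hypothesis \eqref{std}.

\begin{theorem}\label{th:smooth}
Let Assumptions~\ref{a1}--\ref{a6} and {\rm(R)} hold, and let the Riemann sums of $M$
converge to $M$. If
\begin{equation}\label{std}
(\widetilde G_n^*)^{-1/2}\toP(DG_1D^\top)^{-1/2},
\end{equation}
then $W_n^\circ\tod W$ in probability. Condition \eqref{std} holds if $DG_1D^\top$ is
nonsingular and $\|g(M_n^*)\|\le C(1+\|M_n^*\|)^p$ almost surely for some fixed $p\ge0$.
For real-valued $g$, only the upper left $L\times L$ block of $DG_1D^\top$ needs to be
nonsingular.
\end{theorem}

For a sample cross-correlation the growth condition holds with $p=0$, by the
Cauchy--Schwarz inequality. The following examples explain the assumptions and are not
needed for the proofs.

\begin{example}\label{ex:riemann}
Let $m=J=1$ and let the $X(t)$ be i.i.d.\ standard normal. Let $\varphi_1$ equal $1$ at
rational multiples of $\pi$ and $2$ elsewhere, so that Assumption~\ref{a3} holds. The
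bootstrap is the same as for $\varphi_1\equiv1$. Hence $V_n^\circ\tod\mathcal N(0,2)$ in
probability, whereas $V\sim\mathcal N(0,8)$.
\end{example}

\begin{example}\label{ex:smooth}
For the same process take $\widehat f=f=1/(2\pi)$, $\varphi_1=1$ and $\varphi_2=\cos$.
Let $g(z)=\exp\{\re z_1/\re(z_1-z_2)\}$ if $\re z_1>\re z_2$, and $g(z)=0$ otherwise.
Then $g$ is smooth near $M=(1,0)^\top$ and $W\sim\mathcal N(0,e^2)$. We have
$M_n^*=(2/n)\sum_{1\le l\le n/2}(1,\cos(2\pi l/n))^\top\eta_l$ with i.i.d.\ standard
exponential $\eta_l$, so $W_n^*$ is bounded for each $n$. The event that $\eta_1\ge1$ and
$\eta_l\le n^{-3}$ for all $l\ge2$ has probability at least $e^{-Cn\log n}$. On it,
$g(M_n^*)\ge\exp\{n^2/(2\pi^2+1)\}$. Thus $E^*(W_n^*)^2\to\infty$. Since $W_n^*$ is tight,
its variance also tends to infinity, and $W_n^\circ\tod0$.
\end{example}

\begin{example}\label{ex:six}
Assumption~\ref{a1} does not imply that the cumulants of intermediate orders are summable.
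Let $\zeta_t$ be i.i.d.\ copies of $2Z_1-Z_2+30$, where $Z_1,Z_2$ are independent Poisson
variables with means $1$ and $32$. Their first, third and fifth cumulants are $0$, $-24$
and $0$. Put $X(t)=\varepsilon\zeta_t$ with one independent uniform sign $\varepsilon$.
If $\psi_e$ and $\psi_o$ are the even and odd parts of a joint cumulant generating
function of $\zeta$, then that of $X$ is $\psi_e+\log\cosh\psi_o$. So $X$ and $\zeta$
have the same cumulants of orders $2$, $4$ and $8$. But the joint cumulant of three copies
each of $X(0)$ and $X(t)$ is $24^2$ for every $t\neq0$. Sixth-order cumulants occur in the
partition expansion behind Lemma~3.8 of MP, where only the pair partitions are estimated
explicitly. The proof of Lemma~\ref{lem:filter} needs summability of orders $2$, $4$ and
$8$ only.
\end{example}

\section{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Write $a=\ul\alpha$, so that $a^\top\ul z=\re\alpha^\Hc z$. For a matrix function $B$ let
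$B^\sharp(\lambda)=\overline{B(-\lambda)}$. Put
\[
B=\sum_j\overline{\alpha_j}\,\varphi_j\,e_{s_j}e_{r_j}^\top,\qquad
B_0=\tfrac12(B+B^\sharp),\qquad A(\lambda)=B_0(\lambda)+B_0(-\lambda)^\top .
\]
Then $\alpha^\Hc L_\lambda(H)=\tr\{(B(\lambda)+B(-\lambda)^\top)H\}$, and $A(\lambda)$ is
the Hermitian part of $B(\lambda)+B(-\lambda)^\top$. This proves the first claim. Next
consider the bilinear forms
\begin{align*}
\beta_1(U,U')&=2\pi\int_{-\pi}^\pi
\tr\big\{U(\lambda)f(\lambda)\big(U'(\lambda)+U'(-\lambda)^\top\big)f(\lambda)\big\}\,d\lambda,\\
\beta_2(U,U')&=2\pi\int_{-\pi}^\pi\!\int_{-\pi}^\pi
\tr\big\{(U(\lambda)\otimes U'(\mu))F(\lambda,\mu)\big\}\,d\lambda\,d\mu .
\end{align*}
By definition, $\alpha^\Hc\Gamma_i\overline\alpha=\beta_i(B,B)$ and
$\alpha^\Hc\Sigma_i\alpha=\beta_i(B,B^\sharp)$. Since $X$ is real, conjugating $f$ or $F$
changes the signs of the frequencies, so
$\overline{\beta_i(U,U')}=\beta_i(U^\sharp,U'^\sharp)$. Therefore
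\[
a^\top G_ia=\tfrac12\re\big\{\beta_i(B,B^\sharp)+\beta_i(B,B)\big\}=\beta_i(B_0,B_0).
\]
Now fold each integral onto $(0,\pi]$. For $i=1$ use $f(-\lambda)=f(\lambda)^\top$ and
$A(-\lambda)=A(\lambda)^\top$. For $i=2$ use that, in $f_{rsvw}(\lambda,-\lambda,\mu)$,
changing the sign of $\lambda$ exchanges $r$ and $s$, and changing the sign of $\mu$
exchanges $v$ and $w$. Each folding turns a factor $B_0$ into $A$, which gives \eqref{q1}
and \eqref{q2}. We have used only that the measure is symmetric and has no mass at zero,
so the computation applies to Riemann sums as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $\nu_k=E\xi_0^k$, and let $\kappa_{pq}(t)$ be the joint cumulant of $p$ copies of
$\xi_0$ and $q$ copies of $\xi_t$. For $k=p+q\in\{2,4,8\}$,
\begin{equation}\label{cum}
|\kappa_{k0}|\le Cb^{1-k/2}\le C,\qquad
\sum_{t\in\Z}|\kappa_{pq}(t)|\le Cb^{2-k/2}\le Cb\quad(p,q\ge1).
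\end{equation}
Indeed, expand by multilinearity. The first time point takes $b$ values, the cumulants of
$X$ are summable over the other time points, and for $q\ge1$ a given tuple of time points
occurs for at most $b$ values of $t$.

It follows that $\nu_2$ and $\nu_4$, and hence $|\nu_3|$, are at most $C$. The difference
$\nu_8-\kappa_{80}$ is a fixed linear combination of $\nu_6\nu_2$, $\nu_5\nu_3$ and
products of $\nu_2,\nu_3,\nu_4$. H\"older's inequality gives
$\nu_8\le C(1+\nu_8^{3/4})$, and so $\nu_8\le C$.

Define the Appell polynomials $P_p(t)$ of $\xi_t$ by
$e^{x\xi_t}/Ee^{x\xi_t}=\sum_pP_p(t)x^p/p!$. Here and below, series are formal and are
truncated after degree four in each variable. The variables $P_1,\dots,P_4$ are centered,
have variances at most $C$, and satisfy
\begin{equation}\label{appell}
\xi=P_1,\qquad \xi^2-\nu_2=P_2,\qquad \xi^4-\nu_4=P_4+6\nu_2P_2+4\nu_3P_1 .
\end{equation}
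Let $\rho_{pq}(t)=E\{P_p(0)P_q(t)\}=\rho_{qp}(-t)$, so that $|\rho_{pq}|\le C$. Since
$\Var\av{P_q}\le N^{-1}\sum_t|\rho_{qq}(t)|$, it suffices by \eqref{appell} to prove
\begin{equation}\label{l1}
\sum_t|\rho_{qq}(t)|\le Cb,\qquad q=1,2,4 .
\end{equation}
For $q=1,2$ this follows from \eqref{cum}, because $\rho_{11}=\kappa_{11}$ and
$\rho_{22}=\kappa_{22}+2\kappa_{11}^2$. These two cases imply
\begin{equation}\label{l2}
\sum_t\rho_{pq}(t)^2\le Cb\qquad\text{if }1\le p,q\le4\text{ and }\min(p,q)\le2 .
\end{equation}
To see this we may assume $q\le2$. Put $S=\sum_t\rho_{pq}(t)^2$ and
$Z=\sum_t\rho_{pq}(t)P_q(t)$, with both sums over the same finite set. Then
$S=E\{P_p(0)Z\}$ and $EZ^2\le S\sum_{t\in\Z}|\rho_{qq}(t)|\le CbS$. The Cauchy--Schwarz
inequality gives $S^2\le CbS$, which proves \eqref{l2}.

For $q=4$, take the logarithm of $Ee^{x\xi_0+y\xi_t}/(Ee^{x\xi_0}Ee^{y\xi_t})$ to get
\[
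\log\Big(1+\sum_{p,q\ge1}\rho_{pq}\frac{x^py^q}{p!\,q!}\Big)
=\sum_{p,q\ge1}\kappa_{pq}\frac{x^py^q}{p!\,q!}.
\]
Comparing the coefficients of $x^4y^4$ yields
\begin{align*}
\rho_{44}=\kappa_{44}
&+\rho_{11}\big(16\rho_{33}-288\rho_{12}\rho_{21}-144\rho_{11}\rho_{22}+144\rho_{11}^3\big)\\
&+16\rho_{13}\rho_{31}+18\rho_{22}^2+24\rho_{12}\rho_{32}+24\rho_{21}\rho_{23}.
\end{align*}
Take absolute values and sum over $t$. The first line contributes at most $Cb$ by
\eqref{cum}, since the bracket is bounded. So does the second line, since each of its
factors satisfies \eqref{l2}. This proves \eqref{l1}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectra}]
The real and imaginary parts of the components of $d_t(\lambda)$ are filters as in
Lemma~\ref{lem:filter}, and the class of these filters is closed under signed averages.
The entries of $I_t(\lambda)$ and of $I_t(\lambda)\otimes I_t(\mu)$ are fixed linear
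combinations of products of two, respectively four, such filters. The polarization identity
\[
x_1\cdots x_k=\frac{k^k}{2^kk!}\sum_{\varepsilon\in\{\pm1\}^k}
\varepsilon_1\cdots\varepsilon_k\Big(\frac1k\sum_i\varepsilon_ix_i\Big)^k
\]
and Lemma~\ref{lem:filter} therefore show that all entries of $\av{I(\lambda)}$ and
$\av{I(\lambda)\otimes I(\mu)}$ have variance at most $Cb/N$.

It remains to compute means. Let $k\in\{2,4\}$, let $\omega_1,\dots,\omega_k$ be multiples
of $2\pi/b$ with sum $\sigma$, and put $\omega=(\omega_1,\dots,\omega_{k-1})^\top$. Writing
$d_q$ for the $q$th component of $d_t$, we have
\begin{align}
\cum\big(d_{q_1}(\omega_1),\dots,d_{q_k}(\omega_k)\big)
&=(2\pi b)^{-k/2}\sum_hc_{q_1\dots q_k}(h)e^{-ih^\top\omega}\sum_ue^{-iu\sigma}\notag\\
&=(2\pi/b)^{k/2-1}f_{q_1\dots q_k}(\omega)\,\mathbf 1\{\sigma\in2\pi\Z\}+O(b^{-k/2}),
\label{dft}
\end{align}
uniformly in the frequencies. Here $u$ ranges over those elements of $\{1,\dots,b\}$ for
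which all $u+h_i$ lie in the same set. At most $\sum_i|h_i|$ elements are missing, and the
complete sum is $b\,\mathbf 1\{\sigma\in2\pi\Z\}$. Assumption~\ref{a1} thus gives the
error term.

The case $k=2$ shows that $EI_t(\lambda)=f(\lambda)+O(1/b)$, which proves the first bound.
The entries of
\[
Q=E\{I_t(\lambda)\otimes I_t(\mu)\}-EI_t(\lambda)\otimes EI_t(\mu)
\]
equal $\cum(d_r(\lambda),d_s(-\lambda),d_v(\mu),d_w(-\mu))$ plus two products of
second-order cumulants that pair $\pm\lambda$ with $\pm\mu$. Since
$\lambda\pm\mu\notin2\pi\Z$, \eqref{dft} gives $Q=(2\pi/b)F(\lambda,\mu)+O(b^{-2})$.
By the variance bounds and the boundedness of $EI_t$, the matrix
\[
(2\pi/b)\widetilde F(\lambda,\mu)
=\av{I(\lambda)\otimes I(\mu)}-\av{I(\lambda)}\otimes\av{I(\mu)}
\]
differs from $Q$ by at most $C\sqrt{b/N}$ in $L^1$. Multiplying by $b/(2\pi)$ proves the
second bound.
\end{proof}

In the next two proofs we fix $a\in\R^{2J}$ and take $A$ from Lemma~\ref{lem:proj}. The
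matrices whose limits we seek are symmetric, so it suffices to consider their quadratic forms.

\begin{proof}[Proof of Lemma~\ref{lem:parts}(i)]
By the subsequence criterion for convergence in probability, we may assume that
$\widehat f\to f$ uniformly almost surely, and fix such a realization. Write
$d^*(\lambda)=\widehat f(\lambda)^{1/2}z(\lambda)$ with $z(\lambda)$ standard complex
normal. Then
\[
a^\top\ul V_n^*=\sum_{\lambda\in\Lambda_n}
\big\{z(\lambda)^\Hc\Theta(\lambda)z(\lambda)-\tr\Theta(\lambda)\big\},\qquad
\Theta=\frac{2\pi}{\sqrt n}\,\widehat f^{1/2}A\widehat f^{1/2}.
\]
The law of $z(\lambda)$ is unitarily invariant, and the squared moduli of its components
are independent standard exponential variables. Diagonalizing each $\Theta(\lambda)$, we
see that $a^\top\ul V_n^*$ has the law of $\sum_l\theta_l(\eta_l-1)$. Here the $\eta_l$
are i.i.d.\ standard exponential, and the $\theta_l$ run through the eigenvalues of all
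the $\Theta(\lambda)$. We have $\max_l|\theta_l|=O(n^{-1/2})$ and, by
Lemma~\ref{lem:proj} and (R),
\[
a^\top G_n^*a=\sum_l\theta_l^2=\frac{4\pi^2}n\sum_{\lambda\in\Lambda_n}
\tr\big\{(A(\lambda)\widehat f(\lambda))^2\big\}\longrightarrow a^\top G_1a .
\]
Consequently, for every $a$,
\[
E^*e^{ia^\top\ul V_n^*}=\prod_l\frac{e^{-i\theta_l}}{1-i\theta_l}
=\exp\Big\{-\frac12\sum_l\theta_l^2+O\Big(\sum_l|\theta_l|^3\Big)\Big\}
\longrightarrow e^{-a^\top G_1a/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:parts}(ii)]
Summing the bounds of Lemma~\ref{lem:spectra} over the frequencies in $\Lambda_b$ and using
Assumption~\ref{a6}, we obtain
\begin{equation}\label{cons}
\max_\lambda\|\widetilde f(\lambda)-f(\lambda)\|\toP0,\qquad
\frac1{b^2}\sum_{\lambda\ne\mu}\|\widetilde F(\lambda,\mu)-F(\lambda,\mu)\|\toP0 .
\end{equation}
By Assumption~\ref{a2}, the range of $f$ has a compact neighborhood within the positive
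definite matrices. On it the powers $\pm1/2$ are uniformly continuous. Hence all
$\widetilde f(\lambda)$ are invertible with probability tending to one, and we work on this
event. Together with Assumption~\ref{a5}, it also follows that $T(\lambda)$ tends to the
identity matrix in probability, uniformly on $\Lambda_b$. So $\widehat A=T^\Hc AT$ satisfies
\begin{equation}\label{weights}
\max_\lambda\|\widehat A(\lambda)-A(\lambda)\|\toP0 .
\end{equation}
Since $\widehat f=T\widetilde fT^\Hc$, we have
$y_t(\lambda):=a^\top\ul Y_t(\lambda)=\tr\{\widehat A(\lambda)(I_t(\lambda)-\widetilde f(\lambda))\}$.
In particular $\av{y(\lambda)}=0$. As the indices $i_\ell$ are independent and uniform,
\begin{align*}
a^\top(G_n^+-C_n^+)a
&=\frac{4\pi^2}b\Big\langle\Big(\sum_\lambda y(\lambda)\Big)^2-\sum_\lambda y(\lambda)^2\Big\rangle\\
&=2\pi\Big(\frac{2\pi}b\Big)^2\sum_{\lambda\ne\mu}
\tr\big\{(\widehat A(\lambda)\otimes\widehat A(\mu))\widetilde F(\lambda,\mu)\big\}.
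\end{align*}
The functions $A$ and $F$ are bounded. By \eqref{cons} and \eqref{weights}, replacing first
$\widetilde F$ by $F$ and then $\widehat A$ by $A$ changes this expression by $o_P(1)$.
Adding the terms with $\lambda=\mu$ then changes it by $O(1/b)$. The result is the Riemann
sum of order $b$ of \eqref{q2}, which tends to $a^\top G_2a$ by Lemma~\ref{lem:proj} and (R).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:parts} gives $G_n^*\toP G_1$ and $G_n^\circ\toP G$. If $G_1a=0$, then
$f^{1/2}Af^{1/2}=0$ almost everywhere by \eqref{q1}. Thus $A=0$ almost everywhere, and
$a^\top Ga=0$ by \eqref{q2}. Since $G$ is a covariance matrix, we conclude that
\begin{equation}\label{ker}
\ker G_1\subset\ker G .
\end{equation}
Hence $H=G^{1/2}G_1^{-1/2}$ satisfies $HG_1^{1/2}=G^{1/2}$ and $HG_1H^\top=G$.

Let $Z_n=(G_n^*)^{-1/2}\ul V_n^*$. The vector $\ul V_n^*$ is centered with covariance
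matrix $G_n^*$, so $E^*\|Z_n\|^2\le2J$ and $\ul V_n^*=(G_n^*)^{1/2}Z_n$ almost surely.
Therefore
\[
E^*\|\ul V_n^\circ-H\ul V_n^*\|^2\le2J\,\big\|(G_n^\circ)^{1/2}-H(G_n^*)^{1/2}\big\|^2\toP0 .
\]
By Lemma~\ref{lem:parts}(i), the covariance matrix of $H\ul V_n^*$ tends to $G$ and its law
tends to $\mathcal N(0,G)$, both in probability. The same thus holds for $\ul V_n^\circ$.
This proves (ii), and applying $\mathcal G^{-1}$ gives (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
Pass to subsequences on which all the convergences in probability hold almost surely, and
fix a realization. We have $\widehat M_n\to M$. Assumption~\ref{a4} then gives
$D_nG_n^\circ D_n^\top\to DGD^\top$ and
\[
\ul W_n^*=D\ul V_n^*+o_{P^*}(1)\tod\mathcal N(0,DG_1D^\top).
\]
By \eqref{std}, the matrix that maps $\ul W_n^*$ to $\ul W_n^\circ$ converges to
$\widetilde H=(DGD^\top)^{1/2}(DG_1D^\top)^{-1/2}$. By \eqref{ker},
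$\ker DG_1D^\top\subset\ker DGD^\top$, so that
$\widetilde HDG_1D^\top\widetilde H^\top=DGD^\top$. Slutsky's lemma proves the first claim.

For the sufficient condition, choose $\delta>0$ such that $g$ is Lipschitz within distance
$2\delta$ of $M$, and let $n$ be so large that $\|\widehat M_n-M\|\le\delta$. If
$\|V_n^*\|\le\delta\sqrt n$, then $\|W_n^*\|\le C\|V_n^*\|$. Otherwise
$\sqrt n<\|V_n^*\|/\delta$, and the growth condition gives
$\|W_n^*\|\le C\|V_n^*\|(1+\|V_n^*\|)^p$. In the notation of the proof of
Lemma~\ref{lem:parts}(i), the cumulant of order $k\ge2$ of $a^\top\ul V_n^*$ is
$(k-1)!\sum_l\theta_l^k$, which is bounded in $n$. So every moment of $V_n^*$ is bounded,
$\|W_n^*\|^2$ is uniformly integrable, and $\widetilde G_n^*\to DG_1D^\top$. If this limit
is nonsingular, \eqref{std} follows. For real-valued $g$ both matrices vanish outside their
upper left blocks, and the same argument applies to these blocks.
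\end{proof}

\end{document}
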